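# Item-Independent Regret in Dynamic Assortment Planning Characterizes the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and Zhou proved that uncapacitated dynamic assortment planning under the multinomial logit (MNL) model has regret $O(\sqrt T)$, whatever the number $N$ of items. MNL is the random utility model with i.i.d. Gumbel noise. We show that their guarantee extends to no other continuous noise law, even one known to the seller. Every such law forces regret $\Omega(\min\{N,T\})$ for large $N$. Under mild smoothness it forces $\Omega(\sqrt{NT})$ over long horizons.

We then restrict attention to markets in which the no-purchase probability is bounded below. For noise with full support, sublinear item-independent regret is possible in these markets if and only if the upper tail is asymptotically exponential. It is therefore possible for logistic and Laplace noise, and impossible for both Gaussian and Student noise. For Gaussian noise, $T^{1+\varepsilon}$ items already force regret $\Omega(T/\sqrt{\log T})$.

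**Keywords:** dynamic assortment optimization, random utility model, regret lower bound, extreme value theory.

## 1 Introduction

An online seller often has more items in its catalog than customers in a season. It must choose what to show each customer without being able to estimate the appeal of most items. Demand in this setting is commonly described by a random utility model: the customer adds independent noise to each mean utility and takes the best alternative. Gumbel noise gives the MNL model, and Gaussian noise gives the independent probit model. A policy is judged by its regret, the revenue it loses over $T$ periods against a seller who knows the mean utilities.

For MNL without a capacity constraint, Chen, Wang and Zhou [1] showed that the size of the catalog does not matter. Their trisection policy has regret $O(\sqrt T)$ for all $N$ and all mean utilities. Their only assumption on demand is the choice model itself. Since Gumbel noise is usually adopted for convenience, one would like to know whether the conclusion depends on it. Which noise laws admit a regret bound that is sublinear in $T$ and free of $N$?

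We answer this question in the setting of [1] and in a more benign one. Two features of the answer deserve mention.

1. The lower bounds are information-theoretic. They hold for all policies, including those that know the noise law, offer arbitrary subsets and have unlimited computing power.
2. Both answers are exact characterizations, and neither requires a density or a moment condition.

### 1.1 Our results and techniques

**Theorem 1 (informal).** *Among continuous noise laws, only the Gumbel laws admit item-independent $o(T)$ regret. If the no-purchase probability is bounded below and the noise has full support, such regret is attainable exactly when the upper tail of the noise is asymptotically exponential.*

The first statement rests on a simple test. Offer one item, then add items whose revenue equals the expected revenue already earned. Under MNL nothing changes. Under any other law, we can arrange that moderately attractive additions help while very attractive ones do not. The helpful items can then be hidden among the very attractive ones.

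This construction drives the no-purchase probability of the full catalog to zero, so the second statement needs different arguments. We use large groups of items that are each rarely bought, and the tail of the noise can then obstruct learning in three ways.

- If the tail is steep, a group acts like a single alternative with deterministic utility. The seller cannot learn how far to thin the group.
- If the tail has two different limiting shapes, a convexity argument yields two types of items that the seller should treat differently. A counting argument shows that no policy can separate them.
- If the tail is long, much rarer items take priority whenever they are in contention. This again yields two such types.

We prove that every tail that is not asymptotically exponential falls into one of these cases. For asymptotically exponential tails we give a policy with sublinear regret.

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 studies the test above, and Sec. 5 turns it into a lower bound. Secs. 6 and 7 prove the second characterization, and Sec. 8 concludes. All lemmas are proved in the supplementary material.

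## 2 Related work

### 2.1 Dynamic assortment planning

The closest work is [1], which builds on the optimality of revenue-ordered assortments under MNL [2]. Peeters and den Boer [3] later gave an anytime MNL policy with item-independent regret. With a capacity constraint, Agrawal et al. [4] obtain regret of order $\sqrt{NT}$, up to logarithms and lower-order terms, when no item is more attractive than not purchasing. Chen and Wang [5] prove an $\Omega(\min\{T,\sqrt{NT}\})$ lower bound for capacities up to $N/4$. We show that changing the noise produces this lower bound with no capacity constraint (Table 1).

Beyond MNL, Chen et al. [6] prove a lower bound for nested logit that grows with the number of nests. Their model has correlated noise. Berbeglia and Joret [7] quantify the loss of revenue-ordered assortments in the static problem, which does not limit general learning policies. For i.i.d. noise, Saha and Gopalan [8] study identification of the best item and obtain sample bounds of the same order for Gumbel, Gaussian and several other laws. For revenue maximization, we find that these laws behave very differently.

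| Noise | All markets | No-purchase probability $\ge\delta$, worst $N$ |
|---|---|---|
| Gumbel | $\Theta(\sqrt T)$ [1] | $O(\sqrt T)$ [1] |
| Logistic, Laplace | $\Omega(\min\{T,\sqrt{NT}\})$ | $o(T)$ |
| Student | $\Omega(\min\{T,\sqrt{NT}\})$ | $\Theta(T)$ |
| Gaussian | $\Omega(\min\{N,T\})$, and $\Omega(\sqrt{NT})$ for $T\ge N^3$ | $\Theta(T)$ |

*Table 1. Minimax regret without a capacity constraint, for large $N$ and small fixed $\delta>0$. The last three rows follow from Theorems 2, 3 and 5.*

### 2.2 Characterizations of the logit model

McFadden [9] and Yellott [10] showed that independence of irrelevant alternatives singles out Gumbel noise. A related property is that the achieved utility is independent of the alternative chosen [11]. Lemma 1 below is a version of that known characterization, proved here for completeness.

Leonardi [12] and Jaïbi and ten Raa [13] derive logit choice among large groups of alternatives from exponential tails, and Lemma 9 uses their idea. These works concern the form of choice probabilities. To our knowledge, neither property has previously been shown to be necessary for learning.

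## 3 Model specification

Let $G$ be a continuous distribution function and put $\ell=-\log G$. Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown location $\mu_i\in[-\infty,\infty)$. The no-purchase option has $r_0=\mu_0=0$. An item with location $-\infty$ is never bought, like an item of weight zero in [1].

In period $t$ the seller offers $S_t\subseteq[N]$ and observes
$$i_t=\arg\max_{i\in S_t\cup\{0\}}(\mu_i+\xi_{t,i}),$$
where the $\xi_{t,i}$ are i.i.d. with law $G$. Write $p_i(S)$ for the choice probabilities, $R(S)=\sum_{i\in S}r_ip_i(S)$ and $R^*=\max_SR(S)$. The minimax regret is
$$\mathrm{Reg}_G(N,T)=\sup_r\ \inf_{\text{policy}}\ \sup_\mu\ \mathbb E\sum_{t=1}^T\big(R^*-R(S_t)\big).$$
Policies may be randomized and may know everything except $\mu$.

An instance is *$\delta$-unsaturated* if $p_0([N])\ge\delta$. We define $\mathrm{Reg}^\delta_G(N,T)$ by restricting $\mu$ to such instances. Both quantities are nondecreasing in $N$, and $N=\infty$ denotes the supremum over $N$.

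We call $G$ *Gumbel* if $\ell(u)=ce^{-\gamma u}$ for some $c,\gamma>0$. This is MNL with weights $e^{\gamma\mu_i}$, so [1, Theorem 3] gives $\mathrm{Reg}_G(\infty,T)\le C\sqrt T$ for a universal constant $C$.

## 4 The revenue gain function and its properties

Consider an *anchor* item with revenue 1 and location $a$. Let $X$ be its utility, let $Y$ be the utility of not purchasing, and put $q=\Pr[X>Y]$. All other items have revenue $q$ and form the *pool*. Define the *gain function*
$$\psi_a(u)=\mathbb E\big[(\mathbb I[X>Y]-q)\,\mathbb I[\max(X,Y)>u]\big].$$
It is continuous, bounded by 1 in absolute value, and vanishes at $\pm\infty$.

An assortment without the anchor earns at most $q$. If $S$ contains the anchor and $Z$ is the largest utility of a pool item in $S$, then
$$R(S)=q+\mathbb E\,\psi_a(Z).\tag{1}$$
Let $R_k(\mu)$ be the revenue of the anchor together with $k$ pool items of location $\mu$.

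**Lemma 1.** *If $\psi_a\equiv0$ for every $a$, then $G$ is Gumbel.*

**Lemma 2.** *If $G$ is not Gumbel, there exist $a$, $k_*\ge1$, finite $\mu_*<\bar\mu$ and $\kappa\in(0,1/4]$ such that $R_{k_*}(\mu_*)=q+4\kappa$ and $R_k(\bar\mu)\le q+\kappa$ for all $k\ge0$.*

We say that $G$ has *finite information* if it has a positive, locally absolutely continuous density $g$ with $I=\int(g')^2/g<\infty$. For such laws Lemma 2 has a local counterpart.

**Lemma 3.** *Suppose in addition that $G$ has finite information. There exist $\mu^\circ$, integers $1\le k^\circ\le k_0$ and constants $c_0,\varepsilon_0>0$ such that $R^\circ=R_{k^\circ}(\mu^\circ)$ satisfies:*

1. *$R^\circ=\max_{k\ge0}R_k(\mu^\circ)\ge q+2\kappa$, and $R_k(\mu^\circ)\le q+\kappa$ for $k>k_0$.*
2. *Lowering the location of one of the $k^\circ$ pool items by $\varepsilon\in(0,\varepsilon_0]$ raises the revenue to at least $R^\circ+c_0\varepsilon$.*

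## 5 Lower bound for every non-Gumbel law

**Theorem 2.** *Let $G$ be continuous and not Gumbel. There exist $c>0$ and $N_0$, depending only on $G$, such that for all $N\ge N_0$:*

*(a) $\mathrm{Reg}_G(N,T)\ge c\min\{N,T\}$ for all $T$.*

*(b) If $G$ has finite information, then $\mathrm{Reg}_G(N,T)\ge c\sqrt{NT}$ for all $T\ge N^3$.*

*(c) If $G$ has a density whose logarithm is Lipschitz, then $\mathrm{Reg}_G(N,T)\ge c\min\{T,\sqrt{NT}\}$ for all $T$.*

Thus $\mathrm{Reg}_G(\infty,T)$ is $\Theta(\sqrt T)$ for Gumbel laws and $\Theta(T)$ for all others. The hard instances use only two revenue values, and their locations lie in a bounded interval that depends only on $G$.

### 5.1 Proof of Theorem 2

We use the anchor of Lemma 2 and a pool of $n=N-1$ items.

**Part (a).** In the reference instance, all pool items have location $\bar\mu$, so every assortment earns at most $q+\kappa$. In the true instance, a uniformly random set $D$ of $k_*$ pool items is lowered to $\mu_*$, so $R^*\ge q+4\kappa$.

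Run the policy on both instances with the same noise and random seed. Lowering utilities in $D$ cannot change a winner outside $D$. The runs therefore agree until a customer in the reference run buys from $D$.

The reference run is independent of $D$. Hence the runs separate within the first $s=\min\{T,\lfloor\kappa n/k_*\rfloor\}$ periods with probability at most $sk_*/n\le\kappa$. The true expected revenue in those periods is at most $s(q+2\kappa)$, and the regret is at least $2\kappa s$.

**Setup for (b) and (c).** By (a), we may assume $T\ge N$. Take $n\ge32(k_0+1)$ and $\varepsilon=c_1\sqrt{N/T}$, with $c_1\le\varepsilon_0$ small. In instance $0$, all pool items have location $\mu^\circ$. In instance $j$, pool item $j$ is lowered by $\varepsilon$. Write $\mathbb P_j$ for the law of the run, and $T_j$ for the number of periods in which $j$ is offered.

In instance $j$, each period without item $j$ costs at least $c_0\varepsilon$. It therefore suffices to find $j$ with $\mathbb P_j[T_j\le T/2]\ge1/4$.

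We may assume that the regret in instance $0$ is at most $\kappa\sqrt{NT}/32$. In that instance, offering more than $k_0$ pool items costs at least $\kappa$. Hence
$$\frac1n\sum_j\mathbb E_0T_j\le\frac{k_0T}{n}+\frac{\sqrt{NT}}{32}.\tag{2}$$

**Part (b).** Since $\sqrt{NT}\le T/N$, some $j$ has $\mathbb E_0T_j\le(k_0+1)T/n$. Put $s=\lfloor2(k_0+1)T/n\rfloor\le T/2$. Then $\mathbb P_0[T_j\le s]\ge1/2$.

Draw a utility for item $j$ only when it is offered. The event $\{T_j\le s\}$ depends on that item only through its first $s$ draws. We have $\|\sqrt{g(\cdot+\varepsilon)}-\sqrt g\|_2^2\le I\varepsilon^2/4$, and squared Hellinger distance is subadditive over products. The laws of these $s$ draws in instances $0$ and $j$ are therefore within total variation
$$\varepsilon\sqrt{sI}/2\le c_1\sqrt{(k_0+1)I}.$$
For small $c_1$ this is at most $1/4$, which proves (b).

**Part (c).** We adapt the usual change of measure for bandits [14]. Let $\log g$ be $L$-Lipschitz, so that $G$ has finite information. For an assortment containing $j$, let $p$ and $p'$ be the choice probabilities in instances $0$ and $j$. Then $|\log(p_i/p'_i)|\le L\varepsilon$ for all $i$, and $p_i'\ge p_i$ for $i\ne j$. It follows that
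$$\mathrm{KL}(p\|p')\le\sum_i(p_i-p_i')\log\frac{p_i}{p_i'}\le2L\varepsilon(p_j-p'_j)\le2L^2\varepsilon^2p_j.$$
The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2L^2\varepsilon^2T$. The right side of (2) is at most $T/16$. By the inequalities of Markov, Pinsker and Jensen,
$$\frac1n\sum_j\mathbb P_j[T_j>T/2]\le\frac18+L\varepsilon\sqrt{T/n}\le\frac14$$
for small $c_1$. ∎

## 6 Lower bounds in unsaturated markets

In the instances above, a customer who is offered everything is nearly certain to buy. We now exclude such markets. Throughout Secs. 6 and 7, $G$ is continuous and strictly increasing on $\mathbb R$. The deciding condition is:

**(E)** There is $\gamma\in(0,\infty)$ such that $\displaystyle\lim_{m\to\infty}\frac{1-G(m+u)}{1-G(m)}=e^{-\gamma u}$ for every $u\in\mathbb R$.

Since $\ell\sim1-G$ at $+\infty$, we may replace $1-G$ by $\ell$ in (E).

**Theorem 3.** *If (E) fails, there exist $\delta,c>0$ such that $\mathrm{Reg}_G^\delta(\infty,T)\ge cT$ for all $T$.*

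The catalogs used for Theorem 3 can be very large. For the standard normal law $\Phi$, a catalog slightly larger than the horizon is almost as hard.

**Theorem 4.** *For every $\delta\in(0,1)$ and $\varepsilon>0$ there is $c>0$ such that $\mathrm{Reg}^\delta_\Phi(N,T)\ge cT/\sqrt{\log T}$ for all large $T$ and all $N\ge T^{1+\varepsilon}$.*

In particular, probit admits no regret bound $O(N^\beta\sqrt T)$ with $\beta<1/2$, even when the no-purchase probability is at least $0.99$.

### 6.1 Key lemmas

Steep tails are handled directly with the gain function.

**Lemma 4.** *If $\ell(m)/\ell(m+1)$ is unbounded on $m\ge0$, then the conclusion of Theorem 3 holds.*

The other cases use two types of items. The next lemma says that a policy cannot separate two large groups that have been shuffled together, however unequal their sizes.

**Lemma 5.** *Suppose a catalog consists of two fixed groups and a pool. The pool is split uniformly at random into two further groups, of sizes $1\le M_1\le M_2$. Items in the same group have the same location. Suppose $T\log(2M_1+4)\le M_1/200$. Then, for any policy that is not told the split, with probability at least $1/2$ the offered fractions of the two pool groups differ by at most $2/5$ in every period.*

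For $j=1,2$, let type $j$ have location $\theta_j$, and count its items in units of $n_j>0$. Put $\Lambda_j(u)=n_j\ell(u-\theta_j)$. For $z\in(0,\infty)^2$ define
$$P(z)=\int e^{-z\cdot\Lambda}\,dG,\qquad Q_j(z)=\int Ge^{-z\cdot\Lambda}\,d(-\Lambda_j).$$
Let $Z_1,Z_2,Y$ be independent, with distribution functions $e^{-z_1\Lambda_1},e^{-z_2\Lambda_2},G$. Then $P(z)$ is the probability that $Y$ is the largest, and $z_jQ_j(z)$ is the probability that $Z_j$ is. When $z_jn_j$ items of type $j$ are offered, these are the probabilities of no purchase and of a type-$j$ purchase. The functions $P,Q_1,Q_2$ are nonincreasing in each coordinate, and
$$P(z)+z\cdot Q(z)=1.\tag{3}$$

Now take a sequence of such pairs of types, indexed by $\nu$, with $n_1,n_2\to\infty$. We say that it has *limit $(\pi,Q)$ at scale $\sigma_\nu$* if the following hold:

- $Q^\nu\to Q$ and $\pi^\nu:=(P^\nu-P_\infty)/\sigma_\nu\to\pi$ pointwise, for a constant $P_\infty$;
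- either $\sigma_\nu\equiv1$ and $P_\infty=0$, or $0<\sigma_\nu\to0$;
- $\pi$ and $Q$ are smooth, with $\partial_j\pi<0<Q_j$ for $j=1,2$.

By monotonicity, the convergence is locally uniform. A point $h\in(0,\infty)^2$ is *degenerate* if $\nabla\pi$, $\nabla Q_1$ and $\nabla Q_2$ are all multiples of $Q$ at $h$.

**Lemma 6.** *Suppose the limit has a nondegenerate point $h$, and put $\underline n=\min(n_1,n_2)$. There is $c>0$ such that, for all large $\nu$,*
$$\mathrm{Reg}^{\delta}_G(N,T)\ge c\sigma_\nu T$$
*whenever $\delta\le P^\nu(2h)$, $N\ge2h_1n_1+2h_2n_2$ and $T\le c\,\underline n/\log\underline n$.*

**Lemma 7.** *If $\pi$ is strictly convex, then a nondegenerate point exists.*

### 6.2 Proof of Theorem 3

By Lemma 4, we may assume that $\ell(m)/\ell(m+1)$ is bounded on $m\ge0$. For each $u$, the ratio $\ell(m+u)/\ell(m)$ then stays bounded and bounded away from zero as $m\to\infty$. By Helly's selection theorem, every sequence $m_\nu\to\infty$ has a subsequence along which these ratios converge pointwise to a nonincreasing function $\Lambda:\mathbb R\to(0,\infty)$ with $\Lambda(0)=1$. Call such a limit a *profile*.

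It suffices to find a limit at scale 1 that has a nondegenerate point $h$. Lemma 6 then applies to every $T$, with $\delta=\pi(2h)/2$.

**Case 1: two profiles $\Lambda_1,\Lambda_2$ are not proportional $G$-almost everywhere.** Let $\Lambda_j$ arise along $m_{j,\nu}$. Take $\theta_j=-m_{j,\nu}$ and $n_j=1/\ell(m_{j,\nu})$. Bounded convergence gives
$$P^\nu(z)\to\pi(z)=\int e^{-z\cdot\Lambda}\,dG.$$
This function is smooth and has negative partial derivatives. It is strictly convex, because its second derivative in a direction $d\ne0$ is $\int(d\cdot\Lambda)^2e^{-z\cdot\Lambda}\,dG>0$.

Each $Q_j^\nu$ is holomorphic on $\{\operatorname{Re}z_1,\operatorname{Re}z_2>0\}$, where (3) gives $|Q_j^\nu(z)|\le1/\operatorname{Re}z_j$. By Montel's theorem, a subsequence converges to a smooth $Q$. Differentiating the limit of (3) gives $Q_j\ge-\partial_j\pi>0$. Lemma 7 now applies.

**Case 2: all profiles are proportional $G$-almost everywhere.** Any two profiles are then proportional on a dense set, so their right-continuous versions are proportional everywhere. If $\Lambda$ is a profile, so is $\Lambda(\cdot+s)/\Lambda(s)$ for each $s$. Its right-continuous version therefore satisfies
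$$\Lambda^+(u+s)\Lambda^+(0)=\Lambda^+(u)\Lambda^+(s).$$
By monotonicity, $\Lambda(u)=e^{-\gamma u}$ for some $\gamma\ge0$, and $\gamma$ is the same for all profiles. Since (E) fails, $\gamma=0$. Thus $\ell(m+u)/\ell(m)\to1$ for every $u$.

Take $\theta_1=-\nu$ and $n_1=1/\ell(\nu)$. Choose $s_\nu\ge\nu$ with $\Lambda_1^\nu(s_\nu)\le1/\nu$. Then take $\theta_2=-m$ and $n_2=1/\ell(m)$, with $m\ge\nu$ so large that $|\Lambda_2^\nu-1|\le1/\nu$ on $[-\nu,s_\nu]$.

In the limit, $Z_1$ puts mass $e^{-z_1}$ at $-\infty$ and the rest at $+\infty$, while $\Pr[Z_1\le s_\nu]\to1$. Also $\Pr[Z_2\le-\nu]\to e^{-z_2}$ and $\Pr[Z_2>s_\nu]\to1-e^{-z_2}$. Therefore
$$\pi=e^{-z_1-z_2},\qquad Q_1=e^{-z_2}\frac{1-e^{-z_1}}{z_1},\qquad Q_2=\frac{1-e^{-z_2}}{z_2}.$$
At $h=(1,1)$ we have $\partial_1\pi=\partial_2\pi\ne0$ but $Q_1\neq Q_2$. So $h$ is nondegenerate. ∎

### 6.3 Proof of Theorem 4

Choose $u_0$ with $P_\infty:=1-\Phi(u_0)>\delta$. Let $\lambda_1=1<\lambda_2<\sqrt{1+\varepsilon}$. Index the sequence by $T$, and define $m$ by $1/\ell(m)=T\log^2T$. Take $\theta_j=u_0-\lambda_jm$ and $n_j=1/\ell(\lambda_jm)$.

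Write $\varphi$ for the normal density. From $\ell(x)\sim\varphi(x)/x$ we get
$$m\sim\sqrt{2\log T},\qquad n_2=T^{\lambda_2^2+o(1)},\qquad\Lambda_j(u_0+s/m)\to e^{-\lambda_js}.$$
So the variables $W_j=m(Z_j-u_0)$ converge in law to independent variables with distribution functions $\exp(-z_je^{-\lambda_js})$. With $F_z(s)=\exp(-z_1e^{-\lambda_1s}-z_2e^{-\lambda_2s})$, this gives the smooth positive limit
$$Q_j(z)=\Phi(u_0)\int\lambda_je^{-\lambda_js}F_z(s)\,ds.$$

Put $W=\max(W_1,W_2)$. Then $m(P(z)-P_\infty)$ is the mean of $m(\Phi(u_0)-\Phi(u_0+W/m))$, whose absolute value is at most $\min(|W|,m)$. For $x,y\ge0$ we have $\ell(x+y)\le2e^{-xy}\ell(x)$. Hence, for $m\ge2$ and $0\le s\le m$,
$$\Pr[|W|>s]\le2(z_1+z_2)e^{-s}+\exp(-z_1e^{s/2}/2).$$
This gives uniform integrability, so
$$m(P(z)-P_\infty)\to\pi(z)=\varphi(u_0)\int\big(F_z(s)-\mathbb I[s\ge0]\big)\,ds.$$
The function $\pi$ is smooth with negative partial derivatives. It is strictly convex because $\lambda_1\ne\lambda_2$. Apply Lemmas 7 and 6 at scale $1/m$. The conditions on $\delta$, $N$ and $T$ hold for large $T$. ∎

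## 7 A matching policy and regret analysis

Condition (E) is also sufficient. The following policy uses neither $G$ nor $\delta$.

> **Algorithm 1.** Label the items so that $r_1\ge\dots\ge r_N$.
>
> 1. Offer $[N]$ for $n=\lfloor\frac12\log_2T\rfloor$ periods. Let $H$ be the set of items bought.
> 2. Form the candidates $A\cup([j]\setminus H)$ for $A\subseteq H$ and $j\in H\cup\{0\}$, where $[0]=\emptyset$.
> 3. For the remaining periods, run MOSS [15] with the candidates as arms.

**Theorem 5.** *Suppose (E) holds and $\delta\in(0,1)$. Algorithm 1 has regret $o(T)$, uniformly over all $N$ and all $\delta$-unsaturated instances.*

### 7.1 Proof of Theorem 5

Give item $i$ the *weight* $v_i=\ell(-\mu_i)$. Write $v(B)=\sum_{i\in B}v_i$ and $v_r(B)=\sum_{i\in B}r_iv_i$.

**Lemma 8.** *There is $V=V(G,\delta)$ such that $v([N])\le V$. For every $\eta>0$, with probability at least $1-(2V/\eta)\exp(-nG(0)e^{-V}\eta/2)$, every block of consecutive items that avoids $H$ has weight at most $\eta$.*

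**Lemma 9.** *For every $\varepsilon>0$ there is $\eta=\eta(G,V,\varepsilon)>0$ with the following property. Let $A$ be disjoint from $B\cup B'$, and let every item of $B\cup B'$ have weight at most $\eta$. If $|v(B')-v(B)|\le\eta$ and $v_r(B')\ge v_r(B)-\eta$, then $R(A\cup B')\ge R(A\cup B)-\varepsilon$.*

Fix $\varepsilon$, take $\eta$ from Lemma 9, and suppose the event of Lemma 8 holds. Split an optimal assortment $S^*$ into $A=S^*\cap H$ and $B=S^*\setminus H$.

As $j$ runs through $H\cup\{0\}$, the weight $v([j]\setminus H)$ starts at zero, grows in steps of at most $\eta$, and ends within $\eta$ of $v([N]\setminus H)$. So some $B'=[j]\setminus H$ satisfies $v(B)-\eta\le v(B')\le v(B)$.

Choose $\theta\in[0,1]$ with $r_i\ge\theta$ for $i\le j$ and $r_i\le\theta$ for $i>j$. Then $v_r(B')-\theta v(B')\ge v_r(B)-\theta v(B)$, which implies $v_r(B')\ge v_r(B)-\eta$. By Lemma 9, the candidate $A\cup B'$ is $\varepsilon$-optimal.

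With $K$ arms and rewards in $[0,1]$, MOSS has regret $O(\sqrt{KT})$ [15]. Here $K\le(n+1)\sqrt T$. The total regret is therefore at most
$$n+\varepsilon T+\frac{2VT}{\eta}\exp(-nG(0)e^{-V}\eta/2)+O\big(T^{3/4}\sqrt{\log T}\big)=\varepsilon T+o(T).$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 8 Conclusion and future directions

Among models with i.i.d. continuous noise, the item-independent guarantee of [1] holds only for MNL. In unsaturated markets with full-support noise, a weaker guarantee survives exactly for asymptotically exponential tails.

Three quantitative questions remain. Theorem 5 gives no rate, and we do not know whether logistic noise allows item-independent $O(\sqrt T)$ regret in unsaturated markets. We have not proved an upper bound matching the $\sqrt{NT}$ rate of Theorem 2. Finally, it would be useful to know how the constant in Theorem 2 behaves as $G$ approaches a Gumbel law.

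# Supplementary material

## A Proofs of technical lemmas in Sec. 4

### A.1 Proof of Lemma 1

Write $G_a=G(\cdot-a)$. The identity $\psi_a\equiv0$ says that $(1-q)G\,dG_a=qG_a\,dG$. The probability $q$ is continuous in $a$ and equals $1/2$ at $a=0$, so $q\in(0,1)$ for small $a>0$. For such $a$, dividing by $GG_a$ and integrating gives
$$(1-q)\,\ell(u-a)=q\,\ell(u)\qquad\text{whenever }G(u-a)>0.$$
If $u_-=\inf\{u:G(u)>0\}$ were finite, letting $u\downarrow u_-+a$ would make only the left side diverge. So $\ell$ is finite everywhere.

By iteration, $\ell(\cdot-a)$ is a positive multiple of $\ell$ for every real $a$. Hence $\ell>0$ and $\ell(u+s)\ell(0)=\ell(u)\ell(s)$. Continuity and $\ell(\infty)=0$ give $\ell(u)=ce^{-\gamma u}$ with $c,\gamma>0$. ∎

### A.2 Proof of Lemma 2

By (1), for all $k\ge0$,
$$R_k(\mu)-q=\mathbb E\big[(\mathbb I[X>Y]-q)\,G(\max(X,Y)-\mu)^k\big].$$
Suppose this vanishes for all $a,\mu,k$. A finite signed measure on $[0,1]$ is determined by its moments, so we may replace $x^k$ by $\mathbb I[x>1/2]$. This gives $\psi_a(\mu+u_{1/2})=0$, where $u_{1/2}=\max\{u:G(u)\le1/2\}$. Thus $\psi_a\equiv0$ for all $a$, and Lemma 1 makes $G$ Gumbel, a contradiction.

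So $R_k(\mu)\ne q$ for some $a,\mu,k$. Exchanging the roles of $X$ and $Y$ shows that $\psi_{-a}(u-a)=-\psi_a(u)$. Replacing $(a,\mu)$ by $(-a,\mu-a)$ if necessary, we obtain a positive gain, which we call $4\kappa$.

Finally, for $k\ge1$ and fresh noise variables $\xi_i$,
$$|R_k(\mu)-q|\le\Pr\Big[\max(X,Y)>\mu+\max_{i\le k}\xi_i\Big].\tag{S1}$$
This tends to zero as $\mu\to\infty$, uniformly in $k$, which provides $\bar\mu$. ∎

### A.3 Proof of Lemma 3

By Cauchy–Schwarz, $g'\in L^1$, so $\mu\mapsto g(\cdot-\mu)$ is continuously differentiable into $L^1$. Revenues are bounded multilinear functionals of the densities. They are therefore continuously differentiable in the locations.

Since $g>0$, (S1) gives $k_0\ge k_*$ such that $R_k(\mu)\le q+\kappa$ for all $k>k_0$ and $\mu\ge\mu_*$. The function $f=\max_{1\le k\le k_0}R_k$ is locally Lipschitz, with $f(\mu_*)\ge q+4\kappa$ and $f(\bar\mu)\le q+\kappa$.

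Let $\mu'$ be the first point after $\mu_*$ at which $f=q+2\kappa$. There is $\mu^\circ\in(\mu_*,\mu')$ at which $f$ is differentiable with $f'(\mu^\circ)<0$. Let $k^\circ$ attain the maximum there. This proves the first assertion.

The function $f-R_{k^\circ}$ has a minimum at $\mu^\circ$, so $R_{k^\circ}'(\mu^\circ)=f'(\mu^\circ)$. By symmetry, the derivative with respect to one pool item's location is $f'(\mu^\circ)/k^\circ<0$. This proves the second assertion. ∎

## B Proofs of technical lemmas in Sec. 6

The random instances below do not depend on the policy. We may therefore condition on the policy's random seed and treat it as deterministic.

### B.1 Proof of Lemma 4

Splitting unit intervals into short pieces shows that, for every $\varepsilon>0$,
$$\limsup_{m\to\infty}\ \ell(m-\varepsilon)/\ell(m)=\infty.\tag{S2}$$
In particular $G$ is not Gumbel. Take $a,q,\kappa$ from Lemma 2 and write $\psi=\psi_a$. Since $\sup\psi\ge4\kappa$, we have $\psi\ge3\kappa$ on some interval $[u_*-\varepsilon,u_*]$ with $\varepsilon>0$.

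Choose $u_1>|u_*|$ such that $|\psi(u)|\le\kappa/2$ for $|u|\ge u_1$. Choose $L\ge1$ with $2/L+e^{-L/2}\le\kappa/2$. Set
$$\delta=e^{-4}\,G(u_1+1-a)\,\big(1-G(u_1+1)\big).$$
These constants depend only on $G$.

**The instances.** Fix $T$. By (S2), we can choose $m_0$ such that
$$\ell(m_0-\varepsilon)\ge L^2\ell(m_0),\qquad n_0:=\frac1{L\ell(m_0)}\ge20,\qquad T\big(1-G(m_0-2u_1-1)\big)\le\frac\kappa2.$$
Put $D=T(n_0+T+4)^T$, $\zeta=1/(8D)$, $\bar k=\lceil8D\rceil$ and $x_1=1$. For $k=1,\dots,\bar k$ in turn, use (S2) to choose $m_k\ge m_0$ such that, with $n_k=1/\ell(m_k)$,
$$x_kn_k\,\ell(m_k-1)\ge L,\qquad e^{-x_kn_k/8}\le\zeta.$$
Then put $x_{k+1}=\zeta/(n_0+n_k)$, which is smaller than $x_k$.

The catalog consists of the anchor and $M\ge n_0+\max_kn_k$ pool items. Draw $k$ uniformly from $[\bar k]$. Given $k$, each pool item is independently

- *useful*, with location $u_*-m_0$, with probability $n_0/M$;
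- a *decoy*, with location $u_1+1-m_k$, with probability $n_k/M$;
- *null*, with location $-\infty$, otherwise.

By Chebyshev's inequality, with probability at least $3/4$ there are between $n_0/2$ and $2n_0$ useful items and at most $2n_k$ decoys. Call such an instance *typical*.

In a typical instance, all pool utilities are at most $u_1+1$ with probability at least $e^{-4}$, so $p_0([N])\ge\delta$. The best useful item has utility in $[u_*-\varepsilon,u_*]$ with probability at least $e^{-2/L}-e^{-L/2}\ge1-\kappa/2$. By (1),
$$R^*\ge q+3\kappa(1-\kappa/2)-\kappa/2\ge q+2\kappa.$$

**Regular periods earn little.** Call a pool item *fresh* if it has not yet been bought. Let $F_t$ be the set of fresh items in $S_t$, and put $y_t=|F_t|/M$. Period $t$ is *regular* if one of the following holds:

1. $y_t\ge x_k$, and $F_t$ contains at least $y_tn_k/2$ decoys.
2. $y_t\le x_{k+1}$, and all items of $F_t$ are null.

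In the first case, the best offered pool utility $Z$ satisfies $\Pr[Z<u_1]\le e^{-L/2}\le\kappa/2$. In the second, at most $T$ non-null pool items are offered, each with location at most $u_1+1-m_0$. Then $\Pr[Z>-u_1]\le\kappa/2$. In both cases, $R(S_t)\le q+\kappa$.

**All periods are likely to be regular.** A history $\mathbf i=(i_1,\dots,i_{t-1})$, with $i_s\in S_s\cup\{0\}$, determines $F_1,\dots,F_t$. Give it the weight
$$W(\mathbf i)=\prod_{s<t:\ i_s\in F_s}\frac{n_0+2}{|F_s|},$$
which does not depend on $k$. At each step the fresh outcomes have total weight at most $n_0+2$, and there are at most $T+2$ other outcomes. So the histories of length less than $T$ have total weight at most $D$.

Given the instance, in a regular period an item $i_s\in F_s$ is bought with probability at most
$$\mathbb I[i_s\text{ is useful}]+\frac{2}{y_sn_k}\,\mathbb I[i_s\text{ is a decoy}],$$
because all offered decoys are equally likely to win. For fixed $\mathbf i$ and $k$, these bounds involve distinct items, so they are independent. Each has mean at most $(n_0+2)/|F_s|$. Bounding the other transition probabilities by 1 gives
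$$\Pr[\text{history }\mathbf i,\ \text{periods before }t\text{ regular},\ B\mid k]\le W(\mathbf i)\Pr[B\mid k]\tag{S3}$$
for every event $B$ determined by the locations of the items in $F_t$.

Let $B$ be the event that the period following $\mathbf i$ is not regular. If $y_t\ge x_k$, the Chernoff bound gives $\Pr[B\mid k]\le e^{-x_kn_k/8}\le\zeta$. If $y_t\le x_{k+1}$, a union bound gives $\Pr[B\mid k]\le x_{k+1}(n_0+n_k)=\zeta$. The remaining case, $y_t\in(x_{k+1},x_k)$, occurs for at most one $k$.

Average (S3) over $k$ and sum over histories. The probability that some period is not regular is at most $D(\zeta+1/\bar k)\le1/4$. Hence, with probability at least $1/2$, the instance is typical and every period costs at least $\kappa$. Some typical instance therefore has regret at least $\kappa T/2$. ∎

### B.2 Proof of Lemma 5

Let $M=M_1+M_2$. Place the smaller pool group by a uniformly random injection $\iota$ from $[M_1]$ into the pool.

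Generate each purchase in two steps. First draw the winning group, or no purchase, with the correct probabilities. Then take the first offered member of that group in a fresh uniformly random ordering of the catalog. By symmetry, this has the correct law. Condition on all the orderings, which are independent of $\iota$.

Encode each outcome by one of $2M_1+4$ symbols:

- Three symbols stand for no purchase and for the two fixed groups.
- A purchase of $\iota(l)$ is encoded by its label $l$.
- A purchase from the larger pool group is encoded by its rank among the offered pool items in the current ordering. This rank is at most $M_1+1$.

A word of length less than $T$, together with the values of $\iota$ at the labels it contains, determines the next assortment $S$. Put $S=\emptyset$ if the word cannot be decoded.

Fix a word and condition on those $s<T$ values. Suppose that $s'$ of them lie in $S$, and that $S$ contains a fraction $y$ of the pool. The other labels form a uniform sample without replacement from the remaining positions. The number of items of the smaller group in $S$ therefore has mean
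$$s'+(M_1-s)\frac{yM-s'}{M-s}=yM_1+\frac{M_2}{M-s}(s'-sy).$$
This is within $s\le M_1/10$ of $yM_1$. By Hoeffding's inequality, the offered fraction $f_1$ of that group satisfies $|f_1-y|\le1/5$, except with probability $2e^{-M_1/50}$.

There are at most $(2M_1+4)^T\le e^{M_1/200}$ words, and the hypothesis forces $M_1\ge200$. So the bound holds for all words with probability at least $1-2e^{-3}>1/2$. For the larger group, $f_2-y=-(M_1/M_2)(f_1-y)$. Hence $|f_1-f_2|\le2/5$. ∎

### B.3 Proof of Lemma 6

**The instances.** We will choose $b\in[0,1]^2$, $\beta>0$ and $0<\alpha\le\min(h_1,h_2)$. For $j=1,2$, the catalog has a fixed group of $\lfloor h_jn_j\rfloor$ items of type $j$, with revenue $1-\sigma_\nu b_j$. The pool has $\lfloor\alpha n_j\rfloor$ items of type $j$, shuffled together uniformly, all with revenue $1-\sigma_\nu\beta$. The catalog has at most $2h_1n_1+2h_2n_2$ items and is $P^\nu(2h)$-unsaturated.

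Consider an assortment with $x_jn_j$ items from fixed group $j$ and $w_jn_j$ pool items of type $j$. When $x_1,x_2>0$, (3) shows that its revenue is $1-P_\infty+\sigma_\nu J^\nu(x,w)$, where
$$J^\nu(x,w)=-\pi^\nu(x+w)-\sum_j(b_jx_j+\beta w_j)Q^\nu_j(x+w).$$
Let $J$ be the same expression with $(\pi,Q)$ in place of $(\pi^\nu,Q^\nu)$. Then $\partial_{w_j}J(h,0)=Q_j(h)(\beta_j(b)-\beta)$, where
$$\beta_j(b)=-\frac{\partial_j\pi(h)+\sum_ib_ih_i\,\partial_jQ_i(h)}{Q_j(h)}>0.$$
Nondegeneracy says exactly that the affine function $\beta_1-\beta_2$ is not identically zero.

**Choice of parameters.** Put $\mathcal B=[h_1/2,h_1]\times[h_2/2,h_2]$. We require
$$\partial_{x_j}J>0\quad\text{on }\mathcal B\times[0,\alpha]^2,\quad j=1,2,\tag{S4}$$
$$J(h,0)>\max\{-\pi(h_1/2+\alpha,\,h_2+\alpha),\ -\pi(h_1+\alpha,\,h_2/2+\alpha)\}.\tag{S5}$$
For $\alpha=0$ these conditions do not involve $\beta$, and they hold at $b=0$ because $\partial_j\pi<0$. Fix $b$ small enough that they still hold, and such that $\beta_1(b)\ne\beta_2(b)$.

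Let $\beta$ be the midpoint of $\beta_1(b)$ and $\beta_2(b)$. The slopes $d_j=\partial_{w_j}J(h,0)$ then have opposite signs, say $d_1>0>d_2$. Put $d=\min(d_1,-d_2)$. Fix $\alpha>0$ so small that (S4) and (S5) persist and
$$|J(h,w)-J(h,0)-d_1w_1-d_2w_2|\le d\alpha/16\quad\text{on }[0,\alpha]^2.$$

The revenues lie in $[0,1]$. When $\sigma_\nu\to0$, this holds for large $\nu$. When $\sigma_\nu\equiv1$, differentiating the limit of (3) gives $\beta_j(b)\le\beta_j(1,1)=1$.

**The gap.** Offer both fixed groups and only the type-1 pool items. The value of $J^\nu$ then tends to
$$J(h,(\alpha,0))\ge J(h,0)+d_1\alpha-d\alpha/16.$$

Now take any assortment with $|w_1-w_2|\le\alpha/2$. Either $w_1\le3\alpha/4$ or $w_2\ge\alpha/4$, so $d_1w_1+d_2w_2\le d_1\alpha-d\alpha/4$. If $x\in\mathcal B$, then (S4) gives
$$J(x,w)\le J(h,w)\le J(h,0)+d_1\alpha-3d\alpha/16.$$
If $x\notin\mathcal B$, bound the revenue by the purchase probability. By monotonicity and (S5), it is at most $1-P_\infty+\sigma_\nu J(h,0)$ for large $\nu$.

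Since $J^\nu\to J$ uniformly on $\mathcal B\times[0,\alpha]^2$, every such assortment loses at least $\sigma_\nu d\alpha/16$ for large $\nu$.

For small $c$, the condition $T\le c\,\underline n/\log\underline n$ allows us to apply Lemma 5, with the pool groups ordered by size. For large $\nu$, it gives $|w_1-w_2|\le\alpha/2$ in every period with probability at least $1/2$. The regret is at least $\sigma_\nu d\alpha T/32$. ∎

### B.4 Proof of Lemma 7

Suppose every point is degenerate. Take a local integral curve of the nonvanishing smooth vector field $(Q_2,-Q_1)$. This field is orthogonal to $Q$, so $\pi$, $Q_1$ and $Q_2$ are constant along the curve. Its velocity is then constant. The curve is therefore a line segment on which $\pi$ is constant, contradicting strict convexity. ∎

## C Proofs of technical lemmas in Sec. 7

### C.1 Proof of Lemma 8

Choose $u$ with $1-G(u)\le\delta/2$. Since $p_0([N])\ge\delta$, all item utilities are at most $u$ with probability at least $\delta/2$. Equivalently,
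$$\sum_i\ell(u-\mu_i)\le\log(2/\delta).$$
So the locations are at most some $\mu_{\max}=\mu_{\max}(G,\delta)$. By (E) and continuity, $\ell(x)/\ell(x+u)$ is bounded on $x\ge-\mu_{\max}$. This gives $V$.

Item $i$ wins if it is the only alternative with positive utility. Hence
$$p_i([N])\ge(e^{v_i}-1)e^{-V}G(0)\ge v_ie^{-V}G(0).$$
Lay out the items as consecutive segments of lengths $v_i$ in $[0,v([N])]$. At each purchase, mark a uniformly random point in the segment of the item bought.

At most $2V/\eta$ grid cells of length $\eta/2$ lie in this interval. Each remains unmarked after $n$ periods with probability at most $\exp(-nG(0)e^{-V}\eta/2)$. A block of weight greater than $\eta$ contains a whole cell, so a union bound finishes the proof. ∎

### C.2 Proof of Lemma 9

Items of weight zero may be ignored. Choose $U$ with $G(-U)\le\varepsilon/2$, and put $\Lambda_i(s)=\ell(s-\mu_i)/v_i$. By (E) and monotonicity, every item of weight at most $\eta$ satisfies
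$$\sup_{s\ge-U}|\Lambda_i(s)-e^{-\gamma s}|\le\omega,$$
where $\omega$ depends only on $G,U,\eta$ and tends to zero with $\eta$.

Fix $u\ge-U$. The probability that all utilities in $B$ are below $u$ is within $V\omega$ of $\exp(-v(B)e^{-\gamma u})$. The probability that $i$ is best in $B$ and has utility above $u$ is
$$v_i\int_u^\infty\exp\Big(-\sum_{j\in B}v_j\Lambda_j(s)\Big)\,d(-\Lambda_i(s)).$$
The integrand is within $2V\omega$ of $e^{-v(B)\Lambda_i(s)}$. Substituting $y=\Lambda_i(s)$ shows that the integral is within $2V\omega(e^{\gamma U}+\omega)+\omega$ of $\int_0^{e^{-\gamma u}}e^{-v(B)y}\,dy$.

Condition on the best alternative in $A\cup\{0\}$ having utility $u\ge-U$ and revenue $\rho$. Up to an error that tends to zero uniformly as $\eta\to0$, the expected revenue of $A\cup B$ is
$$\rho\exp\big(-v(B)e^{-\gamma u}\big)+v_r(B)\int_0^{e^{-\gamma u}}e^{-v(B)y}\,dy.$$
The same holds for $B'$. This expression is nondecreasing in $v_r(B)$. It is also Lipschitz in $(v(B),v_r(B))\in[0,V]^2$, uniformly in $u\ge-U$ and $\rho$.

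For small $\eta$, replacing $B$ by $B'$ therefore loses at most $\varepsilon/2$ under this conditioning. The event $u<-U$ has probability at most $G(-U)\le\varepsilon/2$, which completes the proof. ∎

## D Concentration inequalities

Two standard bounds are used in Sec. B.

**Chernoff bound.** A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

**Hoeffding's inequality [16].** The sum of $k$ draws without replacement from a finite population in $[0,1]$ differs from its mean by more than $t$ with probability at most $2e^{-2t^2/k}$.
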